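# UNIFORM APPROXIMATION OF CRITICAL CONES AND THE LIMITS OF SECOND ORDER CONDITIONS AT NONISOLATED MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans, Cominetti, and Shapiro characterized second order growth at a nonisolated set of minimizers under two uniformity assumptions. They asked whether one of them, uniform approximation of critical cones, holds beyond convex problems with finitely many constraints. We answer this question for problems over finite dimensional proper cones that have a Slater point and a compact solution set. We characterize the cones over which the property holds for all linear problems, and those over which it holds for all convex problems. A symmetric cone is in the first class if and only if it is a product of half-lines and Lorentz cones. A semialgebraic cone is in the second class if and only if it is polyhedral. We also construct convex semialgebraic problems in three variables which show that neither uniformity assumption can be removed from the growth theorem.

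**Key words.** second order optimality conditions, nonisolated minima, critical cones, second order regularity, semidefinite programming, faces of convex cones

**AMS subject classifications.** 49K27, 90C22, 90C25, 90C46

## 1. Introduction.

This paper concerns optimization problems

$$
(\mathrm P)\qquad \operatorname*{Min}_{x\in X} f(x)\quad\text{subject to}\quad G(x)\in K \tag{1.1}
$$

whose optimal solutions need not be isolated. Here $X$ and $Y$ are Euclidean spaces, $K\subset Y$ is closed and convex, and $f:X\to\mathbb R$ and $G:X\to Y$ are of class $C^2$. Let $S$ be the set of optimal solutions and $f_0$ the optimal value. The *second order growth condition* requires that, for some $c>0$,

$$
f(x)\ge f_0+c\,\operatorname{dist}(x,S)^2\quad\text{for all feasible } x \text{ near } S. \tag{1.2}
$$

For an isolated solution, Bonnans, Cominetti, and Shapiro [2] characterized (1.2) under Robinson's constraint qualification and second order regularity of $K$. Their criterion is the positivity, on the critical cone

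$$
C(x):=\{h\in X: DG(x)h\in T_K(G(x)),\ Df(x)h\le 0\},
$$

of the Hessian of the Lagrangian corrected by a curvature term. The theory at a single point has since been carried much further; see [5, 6, 11, 14].

Nonisolated solutions of finitely constrained problems were studied by Bonnans and Ioffe [3, 4]. For abstract constraints, Theorem 6.1 of [2] characterizes (1.2) by a second order condition imposed at the individual points of $S$. That theorem assumes a uniform version of second order regularity together with the following property [2, Definition 5].

DEFINITION 1. *Problem* (P) *has property* (U), *uniform approximation of critical cones, if to each $\varepsilon>0$ there corresponds $\alpha>0$ such that the relations*

$$
x\in S,\qquad \|h\|=1,\qquad Df(x)h\le\alpha,\qquad \operatorname{dist}\big(DG(x)h,T_K(G(x))\big)\le\alpha
$$

*imply $\operatorname{dist}(h,C(x))\le\varepsilon$.*

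Bonnans and Ioffe [4] established (U) for smooth convex problems with finitely many constraints, under a constraint qualification. The paper [2] closes by asking whether it holds more generally, and we know of no earlier answer. Later results on growth in conic programming, such as [7, 8], proceed through error bounds and complementarity assumptions and do not use (U).

Our purpose is to determine how far (U) extends. Let $K$ be a *proper cone*, that is, a closed convex pointed cone with nonempty interior. We call (P) a *convex problem over $K$* if the following hold:

- $f$ is convex;
- $G$ is $K$-concave, i.e., $G(\tau x+(1-\tau)x')-\tau G(x)-(1-\tau)G(x')\in K$ for all $x,x'$ and $\tau\in[0,1]$;
- $G(x)\in\operatorname{int}K$ for some $x$ (the Slater condition);
- $S$ is nonempty and compact.

It is a *linear problem* if, in addition, $f$ is linear and $G$ is affine.

We introduce two geometric notions, stability and curvedness. We prove that (U) holds for all linear problems over $K$ exactly when $K$ is stable, and for all convex problems exactly when $K$ is stable and not curved. It follows that the theorem of Bonnans and Ioffe admits no extension to a nonpolyhedral semialgebraic cone. If the conic constraints are affine, it does extend to products of Lorentz, power, and exponential cones, but not to $3\times3$ semidefinite constraints.

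These results concern a hypothesis of [2, Theorem 6.1]. Our second order cone and semidefinite counterexamples do satisfy (1.2), so they show only that the theorem does not apply to them. We therefore give separate examples in which its conclusion fails. They are convex problems, and each violates just one of the two uniformity assumptions. In one of them a convex function with Lipschitz gradient agrees with half the squared distance to its set of minimizers, to a prescribed order at every minimizer, and still violates (1.2).

Section 2 introduces the two geometric notions, and section 3 contains the characterization theorem. Section 4 applies it to particular cones. Section 5 deals with the growth theorem itself.

We write $T_K(y)$ and $N_K(y)$ for the tangent and normal cones, $\operatorname{ri}$ for the relative interior, $\sigma(\cdot,A)$ for the support function of a set $A$, and $a_+:=\max\{a,0\}$. The inner and outer second order tangent sets $T^2_K(y,d)$ and $O^2_K(y,d)$ are the lower and upper limits of $(K-y-td)/(\tfrac12t^2)$ as $t\downarrow0$. The cone of positive semidefinite $n\times n$ matrices is denoted by $\mathcal S^n_+$.

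## 2. Faces and tangent sets.

In this section and the next, $K$ is a proper cone. For $y\in K$ let $F(y)$ be the smallest face of $K$ containing $y$, and let $E(y):=\operatorname{span}F(y)$. We use the standard relations

$$
\begin{gathered}
y\in\operatorname{ri}F(y),\qquad F(y)=K\cap E(y),\qquad T_K(y)=\operatorname{cl}\,(K+E(y)),\\
E(y)=\{b: y\pm\varepsilon b\in K\text{ for some }\varepsilon>0\}.
\end{gathered}\tag{2.1}
$$

In particular, $T_K(y)$ contains $K$ and $-y$, and it depends only on $F(y)$. Also, $y+u\in K$ for all sufficiently small $u\in E(y)$.

DEFINITION 2. *The cone $K$ is stable if, for all $y\in K$ and $v\in Y$, the conditions*

$$
y_k\in F(y),\qquad \operatorname{dist}(v,T_K(y_k))\to0
$$

*imply that $v+y\in T_K(y_k)$ for all large $k$.*

Since $F(\delta y)=F(y)$, one may replace $v+y$ by $v+\delta y$ for any $\delta>0$. Thus a direction which is almost tangent along a face must become tangent after an arbitrarily small push into that face.

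DEFINITION 3. *The cone $K$ is curved if there exist $y\in K$ and $b\notin E(y)$ such that $\operatorname{dist}(y+sb,K)=O(s^2)$ as $s\to0$, where $s$ takes both signs.*

Because $K$ has nonempty interior, this estimate says that $T^2_K(y,b)$ and $T^2_K(y,-b)$ are both nonempty. It implies $\pm b\in T_K(y)$. For a polyhedral cone the latter forces $b\in E(y)$, so polyhedral cones are not curved.

PROPOSITION 2.1. (i) *If all faces of $K$ other than $K$ are polyhedral, then $K$ is stable.*

(ii) *A product of proper cones is stable if and only if each factor is stable.*

(iii) *If $K$ is stable and $W$ is a subspace meeting $\operatorname{int}K$, then $K\cap W$ is stable in $W$.*

*Proof.* (i) Let $y$, $y_k$, and $v$ be as in Definition 2. Choose $v_k\in T_K(y_k)$ with $v_k\to v$. If $y\in\operatorname{int}K$, then $v+y=v_k+(y+v-v_k)\in T_K(y_k)$ for large $k$. Otherwise $F(y)$ has finitely many faces, so there are only finitely many distinct cones $T_K(y_k)$. Each one that occurs infinitely often contains $v$, and hence $v+y$.

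(ii) Smallest faces and tangent cones of a product are the products of those of the factors. This gives one implication. For the other, take all but one of the components equal to zero.

(iii) For $y\in K\cap W$, the smallest face of $K\cap W$ containing $y$ lies in $F(y)$. Moreover, $T_{K\cap W}(y')=T_K(y')\cap W$ for every $y'\in K\cap W$, since $W$ meets $\operatorname{int}K$. The assertion follows from Definition 2. ∎

PROPOSITION 2.2. *Let $y$ and $b$ be as in Definition 3. Then $y$ is a nonzero boundary point of $K$, and there is $q\in\operatorname{int}K$ such that*

$$
y+sb+s^2q\in K\quad\text{for all }s\in\mathbb R. \tag{2.2}
$$

*Moreover, after replacing $b$ by $-b$ if necessary,*

$$
\alpha y+\beta b\in K\ \Longrightarrow\ \beta\le0\qquad(\alpha,\beta\in\mathbb R). \tag{2.3}
$$

*Proof.* Since $E(y)\ne Y$, the point $y$ is not interior. If $y=0$, then $\pm b\in T_K(0)=K$ and so $b=0$, which is impossible.

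The estimate near zero and the bound $\operatorname{dist}(y+sb,K)\le|s|\,\|b\|$ give $\operatorname{dist}(y+sb,K)\le\gamma s^2$ for some $\gamma>0$ and all $s$. Then (2.2) holds for any $q$ such that the closed ball of radius $\gamma$ around $q$ lies in $K$.

If (2.3) failed for both $b$ and $-b$, then $\alpha y\pm b\in K$ for all large $\alpha$. By (2.1) this would give $b\in E(y)$. ∎

EXAMPLE 2.1. The cone $K=\mathcal S^3_+$ is not stable. Take

$$
y:=\operatorname{diag}(1,1,0),\qquad w_k:=(1,1/k,0)^T,\qquad y_k:=w_kw_k^T,\qquad v:=e_1e_3^T+e_3e_1^T.
$$

Then $y_k\in F(y)$, and $T_K(y_k)$ consists of the matrices that are positive semidefinite on $w_k^\perp$. It contains $w_ke_3^T+e_3w_k^T$, which tends to $v$. However, for $\omega:=(-1/k,1,\tau)^T\in w_k^\perp$ we have

$$
\omega^T(v+y)\omega=1+k^{-2}-2\tau/k,
$$

which is negative for large $\tau$. Hence $v+y\notin T_K(y_k)$ for every $k$.

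Stability therefore differs from tangential exposure [17] and amenability [12], both of which hold for $\mathcal S^3_+$. The choice of $v$ follows the off-diagonal pattern of Pataki's badly behaved semidefinite systems [15].

## 3. Uniform approximation of critical cones.

Two things can vary with $x\in S$ in Definition 1: the cone $T_K(G(x))$ and the derivative $DG(x)$. Stability controls the former, and the absence of curvedness controls the latter. Recall that a $K$-concave mapping of class $C^2$ satisfies

$$
G(x)+DG(x)(x'-x)-G(x')\in K,\qquad -D^2G(x)(h,h)\in K. \tag{3.1}
$$

LEMMA 3.1. *Let $G$ be $K$-concave and of class $C^2$, and let $S\subset G^{-1}(K)$ be nonempty and convex. Take $\bar x\in\operatorname{ri}S$ and put $\bar y:=G(\bar x)$. Then $G(S)\subset F(\bar y)$. If $G$ is affine or $K$ is not curved, then*

$$
\big(DG(x)-DG(x')\big)X\subset E(\bar y)\quad\text{for all }x,x'\in S. \tag{3.2}
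$$

*Proof.* Given $x\in S$, write $\bar x=\tau x+(1-\tau)x'$ with $x'\in S$ and $\tau\in(0,1)$. Concavity gives $\bar y-\tau G(x)\in K$, so $G(x)\in F(\bar y)$.

Inclusion (3.2) is trivial for affine $G$, so suppose that $K$ is not curved. Let $x\in\operatorname{ri}S$, $\xi\in\operatorname{span}(S-S)$, and $h\in X$. Put

$$
y:=-D^2G(x)(\xi,\xi),\qquad b:=-2D^2G(x)(\xi,h),\qquad q:=-D^2G(x)(h,h).
$$

Since $G(x+s\xi)\in F(\bar y)$ for small $|s|$, we have $y\in E(\bar y)$. By (3.1), $y\in K$, and hence $y\in F(\bar y)$. Applying (3.1) to the direction $\xi+sh$ gives $y+sb+s^2q\in K$ for all $s$. As $K$ is not curved, $b\in E(y)\subset E(\bar y)$.

Thus $x\mapsto DG(x)h$, taken modulo $E(\bar y)$, has zero derivative along $\operatorname{ri}S$. It is constant there, and by continuity it is constant on $S$. ∎

PROPOSITION 3.2. *Let* (P) *be a convex problem over a stable cone $K$, and suppose that its solution set satisfies* (3.2). *Then* (U) *holds.*

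*Proof.* The derivative $Df(x)$ is the same functional $\ell$ for all $x\in S$, and $\ell$ vanishes on $S-S$; see [13]. Let $\bar x$ and $\bar y$ be as in Lemma 3.1. Since $T_K(G(x))$ contains $K$ and $-G(x)$, the first relation in (3.1) gives

$$
DG(x)(\bar x-x)\in\bar y+T_K(G(x))\quad\text{for all }x\in S. \tag{3.3}
$$

Suppose that (U) fails. Then there are $\varepsilon>0$, points $x_k\in S$, and unit vectors $h_k$ such that, with $y_k:=G(x_k)$,

$$
\limsup_k\ell(h_k)\le0,\qquad \operatorname{dist}\big(DG(x_k)h_k,T_K(y_k)\big)\to0,\qquad \operatorname{dist}(h_k,C(x_k))>\varepsilon.
$$

We may assume that $x_k\to x_0\in S$ and $h_k\to h$. Put $v:=DG(x_0)h$. Then $\ell(h)\le0$, $y_k\in F(\bar y)$, and $\operatorname{dist}(v,T_K(y_k))\to0$. By (3.2), $DG(x_k)h=v+u_k$ with $u_k\in E(\bar y)$ and $u_k\to0$.

Fix $\delta>0$ and set $h_k':=h+2\delta(\bar x-x_k)$. By (3.3),

$$
DG(x_k)h_k'\in(v+\delta\bar y)+(\delta\bar y+u_k)+T_K(y_k).
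$$

For large $k$ the first term lies in $T_K(y_k)$ by stability, and the second lies in $K$ by (2.1). Since $\ell(h_k')=\ell(h)\le0$, it follows that $h_k'\in C(x_k)$. But $\|h_k'-h_k\|\le2\delta\operatorname{diam}S+o(1)$, which is a contradiction for small $\delta$. ∎

We can now state the main result.

THEOREM 3.3. *Let $K$ be a proper cone in a Euclidean space.*

(i) *Property* (U) *holds for every linear problem over $K$ if and only if $K$ is stable. In that case it holds for every convex problem over $K$ with affine $G$.*

(ii) *Property* (U) *holds for every convex problem over $K$ if and only if $K$ is stable and not curved.*

*If $K$ is curved, then* (U) *fails for a convex problem in four variables with $f$ linear and $G$ quadratic.*

*Proof.* All the sufficiency assertions follow from Lemma 3.1 and Proposition 3.2. It remains to construct two counterexamples. Fix a vector $\eta$ with $\langle\eta,\cdot\rangle>0$ on $K\setminus\{0\}$.

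*Suppose first that $K$ is not stable.* After passing to a subsequence, we have $y\in K$, $y_k\in F(y)$, and $v\in Y$ such that $\operatorname{dist}(v,T_K(y_k))\to0$ and $v+y\notin T_K(y_k)$ for all $k$. Write $E:=E(y)$. Since $y-u\in K$ for small $u\in E$, there is $\varepsilon>0$ such that

$$
v+u\notin T_K(y_k)\quad\text{for all }k\text{ and all }u\in E\text{ with }\|u\|\le\varepsilon. \tag{3.4}
$$

If $y_k=0$ for infinitely many $k$, then $v\in K$, contrary to (3.4). We may therefore rescale and assume that $\langle\eta,y_k\rangle=1$ and $y_k\to y_0\in F(y)$.

Replace $v$ by $v-\langle\eta,v\rangle y_0$. Since $\pm y_k\in T_K(y_k)$ and $y_k-y_0$ tends to zero in $E$, the relation $\operatorname{dist}(v,T_K(y_k))\to0$ persists. So does (3.4), once $\varepsilon$ is halved and finitely many indices are discarded. Thus we may assume that $\langle\eta,v\rangle=0$. Note that $v\neq0$ by (3.4).

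We claim that the subspace $V:=E+\mathbb Rv$ does not meet $\operatorname{int}K$. Suppose that $\beta v+u\in\operatorname{int}K$ with $u\in E$. For each $\theta>0$ we then have $v+\theta(\beta v+u)\in T_K(y_k)$ for large $k$. If $\theta$ is small, division by $1+\theta\beta$ contradicts (3.4). This proves the claim.

By separation, there is $\lambda\ne0$ which vanishes on $V$ and is nonnegative on $K$. It is also nonnegative on each $T_K(y_k)$, because $E(y_k)\subset V$. Choose $e\in\operatorname{int}K$ with $\langle\eta,e\rangle=1$, and consider the problem

$$
\operatorname*{Min}_{p\in V\cap\eta^\perp,\ z\in\mathbb R}\ z\quad\text{subject to}\quad G(p,z):=y_0+p+z(e-y_0)\in K. \tag{3.5}
$$

The point $(0,1)$ satisfies the Slater condition. We have $\langle\lambda,G(p,z)\rangle=z\langle\lambda,e\rangle$ with $\langle\lambda,e\rangle>0$, and $\langle\eta,G(p,z)\rangle=1$. Hence the optimal value is zero, and $S=\{(p,0):y_0+p\in K\}$ is compact. It contains the points $x_k:=(y_k-y_0,0)$, at which $G(x_k)=y_k$.

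The direction $h:=(v,0)$ satisfies $Df(x_k)h=0$ and $DG(x_k)h=v$. If (U) held, there would be $(p_k,z_k)\in C(x_k)$ converging to $(v,0)$. Criticality gives $z_k\le0$, while applying $\lambda$ gives $z_k\ge0$. Therefore $p_k\in V\cap T_K(y_k)$.

Since $p_k\to v$ in $V$, we can write $p_k=(1+\beta_k)v+u_k$ with $\beta_k\to0$ and $u_k\to0$ in $E$. Division by $1+\beta_k$ contradicts (3.4). So the linear problem (3.5) violates (U).

*Suppose next that $K$ is curved.* Take $y$, $b$, and $q$ as in Proposition 2.2. In the variables $x=(\xi,p,z)\in\mathbb R^2\times\mathbb R\times\mathbb R$ consider

$$
\operatorname{Min}\ z\quad\text{subject to}\quad G(x):=(1-\|\xi\|^2)\,y+\xi_1p\,b+(z-p^2)\,q\in K. \tag{3.6}
$$

The negative of the quadratic part of $G$ is

$$
\xi_2^2\,y+\big(\xi_1^2\,y-\xi_1p\,b+p^2q\big).
$$

This vector lies in $K$: use (2.2) with $s=-p/\xi_1$ if $\xi_1\neq0$, the case $\xi_1=0$ being clear. Hence $G$ is $K$-concave. The point $(0,0,1)$ satisfies the Slater condition.

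Let $\lambda\ne0$ be nonnegative on $K$ with $\langle\lambda,y\rangle=0$. Then $\langle\lambda,q\rangle>0$, and (2.2) forces $\langle\lambda,b\rangle=0$. Thus every feasible point satisfies $z\ge p^2$. Since $K$ is pointed and $y\ne0$, we obtain

$$
S=\{(\xi,0,0):\|\xi\|\le1\}.
$$

Let $x=(\xi,0,0)$ with $\|\xi\|=1$ and $\xi_1>0$. Then $G(x)=0$, $T_K(G(x))=K$, and

$$
DG(x)(h_\xi,h_p,h_z)=-2\langle\xi,h_\xi\rangle\,y+\xi_1h_p\,b+h_z\,q.
$$

For a critical direction, applying $\lambda$ gives $h_z=0$, and then (2.3) gives $h_p\le0$. The unit vector $h:=(0,1,0)$ is therefore at distance at least one from $C(x)$. On the other hand, $Df(x)h=0$ and $\|DG(x)h\|=\xi_1\|b\|$. Letting $\xi_1\downarrow0$ shows that (U) fails. ∎

*Remarks.* (i) Problem (3.6) satisfies (1.2). Indeed, for feasible points near $S$, applying $\eta$ to the constraint gives $\|\xi\|^2-1\le c(|p|+z)$ for some constant $c$, and we know that $p^2\le z$.

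(ii) Without convexity, (U) can fail for a single inequality. When $x_1^2x_2+x_2^2$ is minimized subject to $x_2\ge0$, the direction $(0,1)$ is almost critical at $(s,0)$ for small $s\ne0$. Yet $C(s,0)=\mathbb R\times\{0\}$.

## 4. Particular classes of cones.

### 4.1. Semialgebraic cones.

Within this class, the result of Bonnans and Ioffe is the best possible.

THEOREM 4.1. *Let $K$ be a semialgebraic proper cone. Then* (U) *holds for every convex problem over $K$ if and only if $K$ is polyhedral.*

*Proof.* A polyhedral cone is stable and not curved, so Theorem 3.3 applies. This is the case already known from [4].

Suppose that $K$ is not polyhedral, and let $Q:=\{y\in K:\langle\eta,y\rangle=1\}$ be a compact base. The set of extreme points of $Q$ is infinite, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic set is a finite union of smooth submanifolds [1, Chapter 2]. Hence the set of extreme points contains a $C^2$ arc $y(s)$, $|s|<1$, with $b:=y'(0)\ne0$.

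Put $y:=y(0)$. Then $E(y)=\mathbb Ry$. Since $\langle\eta,b\rangle=0$, we have $b\notin E(y)$. Finally,

$$
\operatorname{dist}(y+sb,K)\le\|y+sb-y(s)\|=O(s^2).
$$

So $K$ is curved, and Theorem 3.3 applies again. ∎

By $C^2$ cell decomposition [9], the same proof works for cones definable in any o-minimal expansion of the real field. This covers the exponential cone and the power cones.

EXAMPLE 4.1. For the three dimensional Lorentz cone, identified with $\mathcal S^2_+$, the argument given for (3.6) shows that (U) fails for the convex problem

$$
\operatorname{Min}\ z\quad\text{subject to}\quad
\begin{pmatrix}1-\xi_1^2-\xi_2^2&\xi_1p\\ \xi_1p&z-p^2\end{pmatrix}\in\mathcal S^2_+.
$$

EXAMPLE 4.2. Some tameness assumption is needed in Theorem 4.1. Let $K\subset\mathbb R^3$ be the cone over the convex hull of $(0,0)$, $(0,1)$, and the points $(1/j,1/j^2)$, $j\ge1$. It is stable by Proposition 2.1(i). Every extreme point of the base is a corner, so $T_K(y)\cap(-T_K(y))=E(y)$ for all $y\in K$. Hence $K$ is not curved. Thus (U) holds for all convex problems over this nonpolyhedral cone.

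### 4.2. Second order cone and semidefinite programming.

When the conic constraints are affine, the question of [2] has a positive answer for a large class of problems.

COROLLARY 4.2. *Let* (P) *be a convex problem over $K=K_1\times\dots\times K_m\times\mathbb R^l_+$. Suppose that the proper faces of each $K_i$ are polyhedral and that the component of $G$ in each $K_i$ is affine. Then* (U) *holds.*

*Proof.* The cone $K$ is stable by Proposition 2.1. Lemma 3.1, applied to each factor separately, gives (3.2). The conclusion follows from Proposition 3.2. ∎

The assumption on $K_i$ holds for Lorentz cones, for $\ell_p$-norm cones, and for all three dimensional proper cones, including the power and exponential cones. The last $l$ constraints may be nonlinear.

THEOREM 4.3. *Let $K$ be a symmetric cone. Then* (U) *holds for every linear problem over $K$ if and only if $K$ is linearly isomorphic to a product of half-lines and Lorentz cones.*

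*Proof.* Sufficiency follows from Corollary 4.2. By the classification in [10, Chapter V], any other symmetric cone has a factor consisting of the positive semidefinite Hermitian matrices of some order $r\ge3$. The entries are real, complex, quaternionic, or (for $r=3$) octonionic.

Consider the subspace of real matrices of the form $\operatorname{diag}(Z,(\operatorname{tr}Z)I_{r-3})$, with $Z$ symmetric of order three. It meets the interior of that factor and cuts out a copy of $\mathcal S^3_+$. By Example 2.1 and Proposition 2.1(ii)–(iii), $K$ is not stable. Now apply Theorem 3.3(i). ∎

EXAMPLE 4.3. An explicit semidefinite program violating (U) is

$$
\operatorname{Min}\ z\quad\text{subject to}\quad
\begin{pmatrix}1+\xi_1&\xi_2&p\\ \xi_2&1-\xi_1&0\\ p&0&z\end{pmatrix}\in\mathcal S^3_+.
$$

Here $S=\{(\xi,0,0):\|\xi\|\le1\}$. At $\xi=(\cos\theta,\sin\theta)$ the kernel of the constraint matrix is spanned by $e_3$ and $(-\sin\frac\theta2,\cos\frac\theta2,0)^T$. For small $\theta\ne0$, critical directions therefore satisfy $h_z=h_p=0$. The direction of the variable $p$ is nevertheless critical up to an error $O(\theta)$.

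This problem has a Slater point and a strictly complementary pair of solutions. It satisfies (1.2), since $\|\xi\|\le1$ and $p^2\le2z$ on the feasible set.

### 4.3. Semi-infinite programming.

Definition 1 also makes sense when $Y$ is a Banach space, and the property fails there too. Let $\Omega$ be the unit circle, $\omega_0:=(1,0)$, and $K$ the cone of nonnegative functions in $Y=C(\Omega)$. Minimize $z$ over $(x,z)\in\mathbb R^2\times\mathbb R$ subject to

$$
z-\|\omega-\omega_0\|^2(\langle\omega,x\rangle-1)\ge0\quad\text{for all }\omega\in\Omega.
$$

The Slater condition holds, and the solution set is $\{(x,0):\|x\|\le1\}$. At $x=\omega_1\in\Omega\setminus\{\omega_0\}$ the active indices are $\omega_0$ and $\omega_1$, and the tangent cone consists of the functions that are nonnegative at these two points. The direction $(\omega_1,0)$ is at distance one from the critical cone, but it is critical up to the error $\|\omega_1-\omega_0\|^2$. Hence (U) fails.

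## 5. Second order growth at nonisolated minima.

We return to a closed convex set $K$ in a Euclidean space and recall the growth theorem of [2] for a convex solution set $S$. Let $L$ be the Lagrangian and $\Lambda(x)$ the set of Lagrange multipliers at $x$. The second order condition is that, for some $c>0$ and $\varepsilon\in(0,1)$,

$$
\sup_{\lambda\in\Lambda(x)}\Big\{D^2_{xx}L(x,\lambda)(h,h)-\sigma\big(\lambda,O_K^2(G(x),DG(x)h)\big)\Big\}\ge c\|h\|^2 \tag{5.1}
$$

whenever $x\in S$, $h\in C(x)$, and $\operatorname{dist}(h,N_S(x))\le\varepsilon\|h\|$. Besides (U), two assumptions are involved.

(R) *Uniform regularity.* Let $x_k\in S$, let $h_k\in C(x_k)$ be bounded, and let $t_k\downarrow0$. Let $r_k=DG(x_k)w_k+a_k$, where $t_kw_k\to0$ and $a_k$ converges. If $G(x_k)+t_kDG(x_k)h_k+\frac12t_k^2r_k\in K$ for all $k$, then

$$
\operatorname{dist}\big(r_k,O^2_K(G(x_k),DG(x_k)h_k)\big)\to0.
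$$

(D) The sets $T^2_K(G(x),DG(x)h)$ and $O^2_K(G(x),DG(x)h)$ coincide for $x\in S$ and $h\in C(x)\setminus T_S(x)$.

We have made explicit the normalization of directions in (5.1) and (R), in the way they are used in [2]. Theorem 6.1 of [2] asserts that (1.2) is equivalent to (5.1) if $S$ is compact, Robinson's constraint qualification holds on $S$, and (U), (R), and (D) are satisfied.

In view of section 4, one might hope that convexity makes (U) or (R) superfluous. The next result shows that it does not. Let $\mathbb B$ be the closed unit disk in $\mathbb R^2$ and put $\delta(x):=\operatorname{dist}(x,\mathbb B)$.

THEOREM 5.1. *For every integer $r\ge2$ there are convex semialgebraic functions $g_1,g_2:\mathbb R^2\to\mathbb R_+$, vanishing exactly on $\mathbb B$, for which the problems*

$$
(\mathrm P_i)\qquad\operatorname{Min}\ z\quad\text{subject to}\quad(x,z)\in K_i:=\operatorname{epi}g_i
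$$

*have the following properties.*

(i) *Both problems satisfy Robinson's constraint qualification,* (D), *and* (5.1). *Both violate* (1.2). *In fact, $g_i(x_k)=O(\delta(x_k)^{r+1})$ along a sequence $x_k\notin\mathbb B$ with $\delta(x_k)\to0$.*

(ii) *Problem $(\mathrm P_1)$ satisfies* (R).

(iii) *Problem $(\mathrm P_2)$ satisfies* (U). *The function $g_2$ has a Lipschitz gradient, the set $K_2$ is second order regular at every point, and for each $x_0\in\mathbb B$,*

$$
g_2(x)=\tfrac12\delta(x)^2+O(\|x-x_0\|^{2r})\quad\text{as }x\to x_0. \tag{5.2}
$$

*Proof.* In both problems $G$ is the identity, so Robinson's constraint qualification holds. Once the functions are constructed, the solution set is $S=\mathbb B\times\{0\}$, the only multiplier is $\lambda=(0,0,-1)$, and the Hessian of the Lagrangian is zero.

*Construction of $g_1$.* Let $\Omega$ be the unit circle and $\omega_0:=(1,0)$. Define

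$$
\beta(\omega):=\|\omega-\omega_0\|^{2r^2},\qquad \psi(x):=\frac{\kappa\|x-\omega_0\|^{2r}}{1+\|x-\omega_0\|^{2r}},
$$

where $\kappa>0$ is so small that $\|D^2\psi\|\le1$ on $\mathbb R^2$. Put

$$
A(x):=\max_{\omega\in\Omega}\beta(\omega)(\langle\omega,x\rangle-1),\qquad H(x):=\|x\|^2-1-\psi(x),\qquad g_1:=\max\{A,H\}.
$$

These functions are convex and semialgebraic. Since $\beta(\omega_0)=0$, we have $A\ge0$, and clearly $g_1=0$ on $\mathbb B$.

Let $x\notin\mathbb B$ and $\omega_x:=x/\|x\|$. The inequality $\langle\omega,x\rangle\ge1$ implies $\|\omega-\omega_x\|^2\le2\delta(x)$. Therefore

$$
\beta(\omega_x)\,\delta(x)\le A(x)\le\delta(x)\max\{\beta(\omega):\|\omega-\omega_x\|^2\le2\delta(x)\}. \tag{5.3}
$$

Also $H(x)=2\delta(x)+\delta(x)^2-\psi(x)$. If $\omega_x\ne\omega_0$, then $A(x)>0$. If $\omega_x=\omega_0$, then $H(x)\ge2\delta(x)>0$ by the gradient inequality at $\omega_0$. So $g_1$ vanishes exactly on $\mathbb B$.

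*Failure of growth.* Take $\omega\in\Omega$ with $a:=\|\omega-\omega_0\|$ small and positive. Let $x:=(1+\delta)\omega$ with $\delta:=\kappa a^{2r}/6$. Then $a\le\|x-\omega_0\|\le1$, so

$$
\psi(x)\ge\tfrac12\kappa a^{2r}=3\delta
$$

and $H(x)\le0$. Since $\sqrt{2\delta}\le a$, inequality (5.3) gives

$$
g_1(x)\le(2a)^{2r^2}\delta=O(\delta^{r+1}). \tag{5.4}
$$

Thus $(\mathrm P_1)$ violates (1.2).

*Critical cones of $(\mathrm P_1)$.* Put $\gamma(\omega):=\beta(\omega)$ for $\omega\ne\omega_0$, and $\gamma(\omega_0):=2$. Note that $\gamma$ is positive and bounded, and that $H<0$ near each $\omega\in\Omega\setminus\{\omega_0\}$. By (5.3) and the formula for $H$, for each fixed $\omega\in\Omega$,

$$
g_1(x)=(\gamma(\omega)+o(1))\,\delta(x)+O(\|x-\omega\|^4)\quad\text{as }x\to\omega. \tag{5.5}
$$

The function $\beta$ is Lipschitz on $\Omega$, and $g_1\ge2\delta-\psi$. Hence there is a constant $M$, independent of $\omega$, such that

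$$
g_1(x)\ge\gamma(\omega)\delta(x)-M\big(\|x-\omega\|\,\delta(x)+\|x-\omega\|^4\big)\quad\text{if }\|x-\omega\|\le1. \tag{5.6}
$$

By (5.5), the directional derivative of $g_1$ at $\omega$ in a direction $h$ is $\gamma(\omega)\langle\omega,h\rangle_+$. It follows that the critical cone equals the tangent cone to $S$ at every point of $S$. So (D) is vacuous. The only direction tested in (5.1) is $h=0$, and (5.1) holds.

*Uniform regularity of $(\mathrm P_1)$.* Let $x_k\in\mathbb B$, and let $h_k\in T_{\mathbb B}(x_k)$ be bounded. Let $r_k=(w_k,\zeta_k)$ satisfy $t_kr_k\to0$ and

$$
g_1(x_k')\le\tfrac12t_k^2\zeta_k,\qquad x_k':=x_k+t_kh_k+\tfrac12t_k^2w_k.
$$

Write $O_k$ for the outer second order tangent set to $K_1$ at $(x_k,0)$ in the direction $(h_k,0)$. If $\|x_k\|<1$ or $\langle x_k,h_k\rangle<0$, then $O_k=\mathbb R^2\times\mathbb R_+$, which contains $r_k$.

We may therefore suppose that $x_k\in\Omega$ and $\langle x_k,h_k\rangle=0$. Then

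$$
\|x_k'\|^2-1=t_k^2\big(\langle x_k,w_k\rangle+\|h_k+\tfrac12t_kw_k\|^2\big)=o(t_k),
$$

and consequently

$$
\delta(x_k')=\tfrac12t_k^2\big(\langle x_k,w_k\rangle+\|h_k\|^2\big)_++o(t_k^2)=o(t_k).
$$

The same expansion along a fixed parabola, combined with (5.5), shows that

$$
O_k\supset\big\{(w,\zeta):\zeta\ge\gamma(x_k)\big(\langle x_k,w\rangle+\|h_k\|^2\big)_+\big\}.
$$

Since $\|x_k'-x_k\|=O(t_k)$, inequality (5.6) gives

$$
\zeta_k\ge\gamma(x_k)\big(\langle x_k,w_k\rangle+\|h_k\|^2\big)_+-o(1).
$$

Hence $\operatorname{dist}(r_k,O_k)\to0$, which proves (ii).

*Construction of $g_2$.* Let $g_2$ be the Moreau envelope

$$
g_2(x):=\min_{x'}\{g_1(x')+\tfrac12\|x-x'\|^2\}.
$$

It is convex and semialgebraic, has a Lipschitz gradient [16], and vanishes exactly on $\mathbb B$. Moreover, $g_2\le\min\{g_1,\frac12\delta^2\}$. By (5.4), problem $(\mathrm P_2)$ violates (1.2) in the way stated.

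To prove (5.2), let $x=(1+\delta)\omega$ with $\omega\in\Omega$ and $\delta\ge0$. For every $x'$,

$$
\delta(\langle\omega,x'\rangle-1)+\tfrac12\|x-x'\|^2\ge\tfrac12\delta^2. \tag{5.7}
$$

If $\delta\le\beta(\omega)$, then $g_1(x')\ge\delta(\langle\omega,x'\rangle-1)$ for all $x'$, and (5.7) gives $g_2(x)=\frac12\delta^2$. So $g_2$ coincides with $\frac12\delta(\cdot)^2$ near every point of $\mathbb B\setminus\{\omega_0\}$.

For $x$ near $\omega_0$ we have $\delta\le1$, and hence

$$
g_1(x')\ge\delta(x')-\psi(x')\ge\delta(\langle\omega,x'\rangle-1)-\psi(x').
$$

The minimizer $x'$ in the definition of $g_2(x)$ satisfies $\|x'-x\|\le\delta\le\|x-\omega_0\|$. Therefore (5.7) yields

$$
\tfrac12\delta^2\ge g_2(x)\ge\tfrac12\delta^2-\kappa\,(2\|x-\omega_0\|)^{2r}.
$$

This proves (5.2).

*Regularity of $K_2$.* For fixed $x$ and $h$, the quotient

$$
\frac{g_2(x+th)-g_2(x)-tDg_2(x)h}{\frac12t^2}
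$$

is a bounded semialgebraic function of $t>0$. It therefore has a limit $g_2''(x;h)$ as $t\downarrow0$. Since $Dg_2$ is Lipschitz, whenever $t_k\downarrow0$ and $t_kw_k\to0$ we have

$$
g_2(x+t_kh+\tfrac12t_k^2w_k)=g_2(x)+t_kDg_2(x)h+\tfrac12t_k^2\big(Dg_2(x)w_k+g_2''(x;h)\big)+o(t_k^2).
$$

It follows that, at $(x,g_2(x))$ in the direction $(h,Dg_2(x)h)$, both second order tangent sets equal

$$
\{(w,\zeta):\zeta\ge Dg_2(x)w+g_2''(x;h)\}. \tag{5.8}
$$

The same expansion shows that the second order remainders of sequences in $K_2$ approach this set. In all remaining tangent directions, both sets are the whole space. Thus $K_2$ is second order regular at every point, and (D) holds.

Finally, at every point of $S$ the tangent cone to $K_2$ is $\mathbb R^2\times\mathbb R_+$ and the critical cone is $\mathbb R^2\times\{0\}$. So (U) holds. By (5.2) and (5.8), the left-hand side of (5.1) in the direction $(h,0)$ equals

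$$
g_2''(x;h)=\operatorname{dist}(h,T_{\mathbb B}(x))^2=\|h\|^2-\operatorname{dist}(h,N_{\mathbb B}(x))^2.
$$

Hence (5.1) holds with $c=1-\varepsilon^2$ for any $\varepsilon\in(0,1)$. ∎

*Remarks.* (i) Problem $(\mathrm P_1)$ meets every hypothesis of [2, Theorem 6.1] except (U), and $(\mathrm P_2)$ meets every hypothesis except (R). In particular, second order regularity at every point, which suffices for isolated minima, cannot replace (R).

(ii) The function $\frac12\delta^2$ has second order growth and $g_2$ does not. By (5.2), their expansions of order less than $2r$ coincide at every minimizer. Since $r$ is arbitrary, no criterion that uses only expansions of a fixed finite order at the individual minimizers can characterize second order growth. This holds even within the class of convex semialgebraic functions with Lipschitz gradient, and even if the constants in the criterion are required to be uniform over $S$.

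(iii) Theorem 3.3 identifies the cones for which the hypothesis (U) is always available. We do not characterize the sets $K$ for which the equivalence of (1.2) and (5.1) holds for all convex problems. Theorem 5.1 shows that this class does not contain all second order regular semialgebraic sets.
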